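# Additive Derandomization of the Poisson Functional Representation in One-Shot Lossy Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-shot lossy compression on Polish alphabets, without common randomness, under $\ell$ integrable costs that are nondecreasing in the description index. Li showed that all the costs can be bounded by their expected values at the index $\ell J$, where $J$ is a geometric random variable governed by a density ratio. We show that the penalty can be made additive. The index $\ell J$ can be replaced by $J+O(\ell\log(2+J/\ell))$, and by $J+2(\ell+3)^2$ if the costs depend on the index only through its length in bits. We also replace $J$ by a stochastically smaller variable, which cannot be reduced further among laws depending only on the density ratio. For this variable, an additive penalty of at least $\ell-1$ is necessary. We give applications to pointwise redundancy and to the lossy Gray-Wyner system.

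## I. Introduction

Lossy source codes are usually obtained by drawing a random codebook and then fixing one realization. When there is a single cost, some realization is as good as the average. Variable-length coding involves several costs at once, such as the distortion, the expected length, and tail probabilities of the pointwise redundancy [1]. A realization that is good for one cost may be bad for another.

Li and El Gamal [2] resolved this by letting the encoder choose at random between two realizations of the *Poisson functional representation*, at the price of one bit. Using the analysis in [4], Li [3, Theorem 1] extended this to any $\ell$ costs $\psi_i(x,y,k)$ that are nondecreasing in $k$. Given a test channel $P_{Y|X}$ with density $f(x,y)$ with respect to a distribution $Q_Y$, there is a scheme with description $K$ and reconstruction $\tilde Y$ such that
$$
\mathbb E[\psi_i(X,\tilde Y,K)]\le\mathbb E[\psi_i(X,Y,\ell J^\circ)],\qquad J^\circ\,|\,(X,Y)\sim\mathrm{Geom}\Big(\frac1{f(X,Y)+1}\Big).\tag{1}
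$$
The factor $\ell$ comes from interleaving $\ell$ codebooks supplied by Carathéodory's theorem.

Later work has sharpened the expected rate of channel simulation with common randomness [5], [6], [7], [8]. In particular, [7] determines the optimal constant term in the strong functional representation lemma. These results concern entropies rather than general families of costs, and the lossy coding bound in [8] still pays one bit for using two codebooks. We are not aware of an earlier improvement of the factor $\ell$ in (1).

Fixing a codebook is also a rounding problem for coverage functions. Pipage rounding [9] handles one such function without loss. The methods in [10], [11] preserve linear constraints while staying close to independent rounding. The closest rounding result known to us is [12, Lemma 3.1], which keeps a $1-\epsilon$ fraction of several submodular objectives, at an additive cost that diverges as $\epsilon\to0$. Here no loss is allowed, and all the costs must be met by the same encoder.

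In this paper, we construct a single codebook that replaces $\ell J^\circ$ in (1) by $J+O(\ell\log(2+J/\ell))$ for integrable costs, where $J$ is stochastically smaller than $J^\circ$. Thus a length of $\log J^\circ+\log\ell$ becomes $\max\{\log J,\log\ell\}+O(1)$, and for fixed $\ell$ the penalty in bits vanishes as $J$ grows. If the costs depend on the description only through its length, the index is $J+O(\ell^2)$. We also prove lower bounds on the penalty and on the law of $J$. The results are existence statements, and no efficient construction is claimed.

### Notations

Logarithms are to the base 2, except for $\ln$. Write $[a]_+:=\max\{a,0\}$, $\mathbb N:=\{1,2,\ldots\}$ and $[n]:=\{1,\ldots,n\}$. Norms are Euclidean, alphabets are Polish, and functions are Borel. Geometric distributions are supported on $\mathbb N$. The information density is denoted by $\iota$.

## II. Main Result

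As in [3], a *lossy compression scheme* for $X\sim P_X$ consists of a stochastic encoder $P_{K|X}$ with $K\in\mathbb N$ and a deterministic decoder $g:\mathbb N\to\mathcal Y$. The reconstruction is $\tilde Y=g(K)$. The description can be written with $\lfloor\log K\rfloor$ bits if the code need not be prefix-free.

**Theorem 1.** *Fix $P_X$, $P_{Y|X}$ and $Q_Y$ with $P_{Y|X}(\cdot|x)\ll Q_Y$ for $P_X$-almost all $x$, and let $f(x,y)$ be the density. Let $(X,Y)\sim P_XP_{Y|X}$ and*
$$
J\,|\,(X,Y)\sim\mathrm{Geom}\big(1-e^{-1/f(X,Y)}\big).\tag{2}
$$
*Let $\psi_1,\ldots,\psi_\ell:\mathcal X\times\mathcal Y\times\mathbb N\to\mathbb R$ be nondecreasing in the third argument, and let $h$ be any one of the following:*

- *(a) $h(j)=\ell j$;*
- *(b) $h(j)=j+14\ell+\lfloor3\ell[\log(j/\ell)]_+\rfloor$;*
- *(c) $h(j)=j+2(\ell+3)^2$, provided that each $\psi_i(x,y,k)$ depends on $k$ only through $\lfloor\log k\rfloor$.*

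*If each $\psi_i(X,Y,h(J))$ is integrable, then there is a lossy compression scheme with*
$$
\mathbb E[\psi_i(X,\tilde Y,K)]\le\mathbb E[\psi_i(X,Y,h(J))],\qquad i=1,\ldots,\ell.\tag{3}
$$

Since $e^{-k/f}<(1+1/f)^{-k}$, part (a) already strengthens (1). Parts (b) and (c) are the main contribution. Part (c) also covers prefix-free descriptions, since the length of the Elias delta codeword of $k$ is a function of $\lfloor\log k\rfloor$.

We start with the random codebook. Let $Z\sim\mathrm{Exp}(1)$ be independent of $(X,Y)$, and let $T:=f(X,Y)Z$. We may take $J=\lceil T\rceil$. The following fact is from [2, Appendix A], and also underlies the entropy bounds in [7], [8].

**Lemma 2** (Poisson functional representation [2]). *Consider a Poisson process on $\mathcal Y\times(0,\infty)$ with intensity $Q_Y(\mathrm dy)\,\mathrm dt$, independent of $X$. Give the point $(y,t)$ the score $t/f(X,y)$, where $t/0=\infty$. Almost surely a unique point $(Y^*,T^*)$ has the smallest score, and $(X,Y^*,T^*)$ has the law of $(X,Y,T)$.*

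We call $\lceil t\rceil$ the *slot* of the point $(y,t)$. The scheme in [3] transmits the rank of the selected point. The next lemma allows us to transmit its slot instead.

**Lemma 3.** *Let $\bar Y_1,\bar Y_2,\ldots\sim Q_Y$ be i.i.d. and independent of $X$. There is a randomized rule choosing $K$ from $X$ and $(\bar Y_k)_k$ such that $(X,\bar Y_K,K)$ has the law of $(X,Y,J)$.*

*Proof:* Fix $X=x$. In the process of Lemma 2, call the point with the smallest finite score in a slot its *leader*, if there is one. By the Mecke equation [13, Theorem 4.1], the leader of slot $k$ has the sub-probability law $a_x(y,t)Q_Y(\mathrm dy)\,\mathrm dt$ on $\mathcal Y\times(k-1,k]$. Here $a_x(y,t)=0$ if $f(x,y)=0$. Otherwise it is the probability that no point in the slot has a score below $t/f(x,y)$. In particular, $a_x\le1$.

Independently for each $k$, draw $T_k$ uniformly from $(k-1,k]$, and retain $(\bar Y_k,T_k)$ with probability $a_x(\bar Y_k,T_k)$. The retained points have the same joint law as the leaders. Let $K$ index the retained point with the smallest score, and apply Lemma 2. ∎

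Part (a) now follows by the derandomization in [3]. The form of Carathéodory's theorem used there states that the mean of an integrable random vector in $\mathbb R^\ell$ is coordinatewise at least a convex combination of $\ell$ of its values. Apply it to the conditional expectation of $(\psi_i(X,\bar Y_K,\ell K))_i$ given the codebook. The encoder draws one of the resulting $\ell$ codebooks according to the convex weights. If it draws the $i$-th, it sends $\ell(K-1)+i\le\ell K$.

Parts (b) and (c) are proved in the next two sections.

## III. A Rounding Lemma

Let $\mathcal A$ be a finite set. We call concave functions $c_S:\mathbb R^\ell\to\mathbb R$, $S\subseteq\mathcal A$, a *coverage family* if there are numbers $\nu_\lambda(B)\ge0$ such that
$$
c_S(\lambda)=c_{\mathcal A}(\lambda)+\sum_{\emptyset\ne B\subseteq\mathcal A}\nu_\lambda(B)\mathbf 1\{S\cap B=\emptyset\}.\tag{4}
$$
In the application, $c_S(\lambda)$ is the best Lagrangian cost attainable with the codewords in $S$. Fix $\zeta>0$. For a random or deterministic subset $R\subseteq\mathcal A$, let
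$$
\Phi(R):=\max_{\lambda\in\mathbb R^\ell}\big\{\mathbb E[c_R(\lambda)]-\zeta\|\lambda\|^2\big\}.
$$
The maximum exists because a finite concave function is continuous and has an affine upper bound.

**Lemma 4.** *Let $R$ contain the elements of $\mathcal A$ independently, with arbitrary probabilities.*

*(i) Suppose that $\mathcal A$ is partitioned into at most $2^r\ell$ classes $\mathcal A_j$, where $r\ge0$ is an integer, and that $\mathbb E|R\cap\mathcal A_j|\le1$ for all $j$. Then there is a set $S$ with $\Phi(S)\le\Phi(R)$ and*
$$
\sum_j\big[|S\cap\mathcal A_j|-1\big]_+\le\tfrac34\ell(r+6).
$$

*(ii) There is a set $S$ with $\Phi(S)\le\Phi(R)$ and $|S|\le\mathbb E|R|+(\ell+3)^2$.*

The proof uses the sign of the mixed derivatives of a coverage function, as in pipage rounding [9], and moves in a subspace of small codimension, as in iterated rounding (see [10]). To combine the two, we charge each element slightly more than its inclusion probability. A minimizer then has few fractional coordinates, which makes it cheap to increase the charge further.

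*Proof:* In case (i), set $\kappa=1$. In case (ii), use the single class $\mathcal A$ and set $\kappa=0$.

For $u\in[0,1]^{\mathcal A}$, let $R_u$ *omit* each $a$ independently with probability $u_a$. Fix $\delta>0$, and put $\Phi_\delta(u):=\Phi(R_u)+\delta\sum_au_a$. This function is lower semicontinuous. For $s>1$, define the *load* of class $j$ as $\sum_{a\in\mathcal A_j}(1-u_a^s)$, and the *excess* as
$$
\mathrm{ex}_s(u):=\sum_j\Big[\sum_{a\in\mathcal A_j}(1-u_a^s)-\kappa\Big]_+.
$$
Call $u$ *$s$-extremal* if it minimizes $\Phi_\delta$ over $\{u':\mathrm{ex}_s(u')\le\mathrm{ex}_s(u)\}$. By compactness, any $u$ can be replaced by an $s$-extremal point without increasing $\Phi_\delta$ or $\mathrm{ex}_s$.

**Step 1: A second-order condition.** Let $u$ be $s$-extremal, let $\epsilon:=1-1/s$, and let $F:=\{a:0<u_a<1\}$. The bounds in Steps 1–3 are trivial if $F$ is empty, so assume it is not.

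We form disjoint *groups* in $F$. All elements of $F$ in classes with load above $\kappa$ form one group. In each class with load exactly $\kappa$, the elements of $F$ form a further group, which we call *tight*. Empty groups are discarded. Let $W\subseteq\mathbb R^F$ consist of the vectors that sum to zero on every group, and let $p:=\dim W$.

A tight group has at least two elements, since $\kappa$ is an integer. Hence there are at most $(|F|+1)/2$ groups, and
$$
|F|\le2p+1.\tag{5}
$$

Let $\lambda^*$ attain the maximum in $\Phi(R_u)$. By the sum rule for supergradients [14, Theorem 23.8], we can choose supergradients $w_S$ of $c_S$ at $\lambda^*$ such that $w(u'):=\mathbb E[w_{R_{u'}}]$ satisfies $w(u)=2\zeta\lambda^*$. Substituting $c_S(\lambda)\le c_S(\lambda^*)+\langle w_S,\lambda-\lambda^*\rangle$ and maximizing over $\lambda$ gives
$$
\Phi_\delta(u')-\Phi_\delta(u)\le\Psi(u')-\Psi(u)+\frac{\|w(u')-w(u)\|^2}{4\zeta},\qquad\Psi(u'):=\sum_B\nu(B)\prod_{a\in B}u'_a,\tag{6}
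$$
where $\nu$ is $\nu_{\lambda^*}$ with $\delta$ added on every singleton.

For $z\in W$, let $u_a(t):=(u_a^s+tz_a)^{1/s}$ for $a\in F$, and keep the other coordinates fixed. The excess is constant along this path for small $|t|$. Let $W_0$ consist of those $z\in W$ for which $w(u(t))$ has derivative zero at $t=0$. It is a subspace of dimension at least $p-\ell$.

For $z\in W_0$, the last term in (6) is $O(t^4)$. Extremality therefore gives
$$
0\le\frac{\mathrm d^2}{\mathrm dt^2}\Psi(u(t))\Big|_{t=0}=\frac1{s^2}z^{\mathsf T}Gz-\frac1s\sum_{a\in F}G_{aa}z_a^2,
$$
where
$$
G_{ab}:=u_a^{-s}u_b^{-s}\sum_{B\ni a,b}\nu(B)\prod_{a'\in B}u_{a'}.
$$
The matrix $G$ is positive semidefinite with nonnegative entries. Its diagonal part $\Gamma$ is invertible because $\delta>0$. Thus $H:=\Gamma^{-1/2}G\Gamma^{-1/2}$ is positive semidefinite, has nonnegative entries and unit diagonal, and satisfies
$$
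\xi^{\mathsf T}H\xi\ge s\|\xi\|^2\qquad\text{for }\xi\in\Gamma^{1/2}W_0.\tag{7}
$$

**Step 2: A trace bound.** Let $\Pi$ be the orthogonal projection onto $\Gamma^{1/2}W$. The orthogonal complement of this space is spanned by nonnegative vectors with disjoint supports, one for each group. Hence the off-diagonal entries of $\Pi$ are nonpositive, and $\operatorname{tr}(\Pi H)\le\operatorname{tr}\Pi=p$. On the other hand, (7) and $H\succeq0$ give $\operatorname{tr}(\Pi H)\ge s(p-\ell)$. Together with (5), this yields
$$
p\le\ell/\epsilon,\qquad\epsilon|F|\le2\ell+\epsilon.\tag{8}
$$

**Step 3: A packing bound in case (ii).** Here there is only one group, so (7) holds on a subspace of codimension at most $\ell':=\ell+1$. Hence $I-H/s$ has at most $\ell'$ positive eigenvalues, each at most 1. Its positive part is the Gram matrix of vectors $v_a\in\mathbb R^{\ell'}$, $a\in F$, with $\sum_a\|v_a\|^2\le\ell'$. This Gram matrix dominates $I-H/s$ in the semidefinite order, so
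$$
\|v_a\|^2\ge\epsilon,\qquad\|v_a-v_b\|^2\ge2\epsilon+2H_{ab}/s\ge2\epsilon\quad(a\ne b).
$$
The first inequality shows that $\theta:=\epsilon|F|/\ell'\le1$.

At least half of the vectors satisfy $\|v_a\|^2\le2\ell'/|F|=2\epsilon/\theta$. The open balls of radius $\sqrt{2\epsilon}/2$ around them are disjoint. Comparing volumes, and using $\ell'\ge2$, we get
$$
\frac\theta\epsilon\le\frac{|F|}2\le\Big(1+\frac2{\sqrt\theta}\Big)^{\ell'}\le\Big(\frac9\theta\Big)^{\ell'/2}.
$$
Solving for $\theta$ gives
$$
\epsilon|F|\le(\ell+1)\min\{1,\,9\epsilon^{2/(\ell+3)}\}.\tag{9}
$$

**Step 4: Increasing $s$.** In case (ii), choose an integer $r\ge0$ with $2^r\ge|\mathcal A|$. Start with $R_u=R$ and $s=1+2^{-r}$. Since $1-u_a^s\le s(1-u_a)$, the initial excess is at most $\ell$ in case (i), and at most $\mathbb E|R|+1$ in case (ii).

For $i=r,r-1,\ldots,1$, replace $u$ by an $s$-extremal point, where $s=1+2^{-i}$, and then replace $s$ by $s(1+\epsilon)=1+2^{-i+1}$. For $v\in(0,1)$ we have $v-v^{1+\epsilon}\le\epsilon v\ln(1/v)\le\epsilon/e$. The change of $s$ therefore increases the excess by at most $\epsilon|F|/e$, where $\epsilon\le2^{-i}$.

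In case (i), the total increase is at most $(2\ell r+1)/e$ by (8). In case (ii), by (9), it is at most
$$
\frac{\ell+1}e\int_0^\infty\min\{1,\,9\cdot2^{-2t/(\ell+3)}\}\,\mathrm dt=\frac{\log(9e)}{2e}(\ell+1)(\ell+3)\le(\ell+1)(\ell+3).
$$

Now $s=2$. Replace $u$ by a 2-extremal point, and let $S:=\{a:u_a<1\}$. Setting the fractional coordinates of $u$ to zero raises the load of a class by at most the number of its fractional elements. For a tight group the increase is at least one less, since its contributions to the load already sum to a positive integer. Hence the excess rises by at most $p+1\le2\ell+1$. We obtain
$$
\sum_j\big[|S\cap\mathcal A_j|-1\big]_+\le3\ell+1+\frac{2\ell r+1}e\le\tfrac34\ell(r+6)
$$
in case (i), and
$$
|S|\le\mathbb E|R|+(\ell+1)(\ell+3)+2\ell+2\le\mathbb E|R|+(\ell+3)^2
$$
in case (ii).

Finally, $R_u\subseteq S$ almost surely, and $\Phi_\delta$ has never increased. Hence $\Phi(S)\le\Phi(R)+\delta|\mathcal A|$. Some set $S$ occurs along a sequence $\delta\to0$, which completes the proof. ∎

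## IV. Construction of the Codebook

We prove a statement that matches expectations exactly and requires no monotonicity. Let $m_1$ be the function $h$ of Theorem 1(b). Let $\Delta:=2(\ell+3)^2$, and let $m_2(j)$ be the smallest integer of the form $2^i-1$ that is at least $j+\Delta$.

**Proposition 5.** *Let $(X,Y,J)$ be as in Theorem 1, and let $m\in\{m_1,m_2\}$. Let $\phi:\mathcal X\times\mathcal Y\times\mathbb N\to\mathbb R^\ell$ be such that $\phi(X,Y,J)$ is integrable with mean zero. Then there exist $g:\mathbb N\to\mathcal Y$ and $P_{K,\tilde J|X}$ such that $K\le m(\tilde J)$ almost surely, and $\phi(X,g(K),\tilde J)$ is integrable with mean zero.*

To deduce Theorem 1, take $\phi_i(x,y,j)=\psi_i(x,y,h(j))-\mathbb E[\psi_i(X,Y,h(J))]$. Use $m_1$ for part (b) and $m_2$ for part (c), noting that $\lfloor\log m_2(j)\rfloor=\lfloor\log(j+\Delta)\rfloor$. In both cases $\psi_i(X,g(K),K)\le\psi_i(X,g(K),h(\tilde J))$, which gives (3).

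The rest of this section proves Proposition 5.

### A. The Lagrangian

The map $y\mapsto(\phi(\cdot,y,j))_{j\in\mathbb N}$ takes values in $L^0(P_X;\mathbb R^\ell)^{\mathbb N}$, which is separable and metrizable under coordinatewise convergence in probability. The map is Borel by Fubini's theorem. By Lusin's theorem, it is continuous on each of a sequence of disjoint compact sets $\mathcal Y_1,\mathcal Y_2,\ldots$ whose union has $Q_Y$-measure one. Replace $\mathcal Y$ by the topological disjoint union of these sets, and write $\sigma(y)=i$ for $y\in\mathcal Y_i$.

Let $\rho(x,y,j):=j+\sigma(y)+\|\phi(x,y,j)\|$. Under the law of $(X,Y,J)$, we have $\mathbb E[(1+\|\phi\|)\mathbf 1\{\rho>t\}]\to0$ as $t\to\infty$. As in de la Vallée-Poussin's criterion, we can therefore choose a continuous, nondecreasing, unbounded function $\omega\ge1$ such that
$$
\phi_0:=\omega(\rho)(1+\|\phi\|)
$$
has a finite mean $b$. For $\lambda\in\mathbb R^\ell$, let $L_\lambda:=\phi_0+\langle\lambda,\phi\rangle$. For every $n\in\mathbb N$ there is an integer $N=N(n)$ such that
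$$
L_\lambda\ge n\quad\text{whenever }\|\lambda\|\le n\text{ and }\rho>N.\tag{10}
$$
Indeed, it suffices that $\omega(N)\ge2n$. In particular, each $L_\lambda$ is bounded below.

A *table* is a countable set $\mathcal C\subseteq\mathcal Y\times\mathbb N$. An entry $(y,j)$ makes the symbol $y$ available from slot $j$ onward. Accordingly, let
$$
L_\lambda(x,\mathcal C):=\inf\{L_\lambda(x,y,j'):(y,j)\in\mathcal C,\ j'\ge j\},
$$
with $\inf\emptyset=\infty$. For a possibly random table independent of $X$, define
$$
C_n(\mathcal C,\lambda):=\mathbb E[\min\{n,L_\lambda(X,\mathcal C)\}],\qquad\Phi_n(\mathcal C):=\max_\lambda\big\{C_n(\mathcal C,\lambda)-\|\lambda\|^2/n\big\}.
$$
The function $C_n(\mathcal C,\cdot)$ is finite and concave. It is at most $n$, and is nonnegative at $\lambda=0$, so the maximum is attained in $\|\lambda\|\le n$. Adding entries, or moving them to earlier slots, cannot increase $C_n$. We need two further properties.

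*Coverage.* Let $\mathcal W$ be a random table, and let $e_a$, $a\in\mathcal A$, be finitely many random entries, all jointly independent of $X$. Then $c_S(\lambda):=C_n(\mathcal W\cup\{e_a:a\in S\},\lambda)$ is a coverage family. To see this, put $V:=\min\{n,L_\lambda(X,\mathcal W)\}$ and $B_t:=\{a:L_\lambda(X,\{e_a\})\le t\}$. The usual layer-cake formula gives (4) with
$$
\nu_\lambda(B)=\mathbb E\int_{-\infty}^V\mathbf 1\{B_t=B\}\,\mathrm dt.
$$
Thus Lemma 4 applies to $\Phi_n$, with $\zeta=1/n$.

*Continuity.* Consider tables $\{(y_k^{(i)},j_k)\}_k$, $i\in\mathbb N$, with finitely many $k$ in each slot. Suppose that for each $k$, either $y_k^{(i)}$ converges or $\sigma(y_k^{(i)})\to\infty$. Then, for fixed $n$ and $\lambda$, the value of $C_n$ converges to its value at the table of those limits that exist.

Indeed, by (10) applied with an integer exceeding $n$ and $\|\lambda\|$, only finitely many pairs $(k,j')$ matter. For each pair, $L_\lambda(X,y_k^{(i)},j')$ converges in probability to its value at the limit, or is eventually at least $n$. Bounded convergence gives the claim.

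### B. Reduction to a finite table

Fix $n$, and let $N=N(n)$. Form a table from the Poisson process of Lemma 2 by mapping each point $(y,t)$ to $(y,\lceil t\rceil)$. Evaluating $L_\lambda$ at the selected point shows that this table has $C_n\le b$ for all $\lambda$, and hence $\Phi_n\le b$. By (10), deleting the entries with $j>N$ or $\sigma(y)>N$ leaves $\Phi_n$ unchanged.

Quantize the remaining symbols to successively finer finite nets of the compact set $\{\sigma\le N\}$. By the continuity property and bounded convergence, $C_n$ converges for each $\lambda$ to its value before quantization. Pointwise convergence of finite concave functions is uniform on compact sets [14, Theorem 10.8]. Hence one of the quantized tables, denoted $\mathcal P$, has $\Phi_n(\mathcal P)\le b+1$.

Let $\mathcal Y'$ be its finite net, and let $q_y$ be the $Q_Y$-measure of the cell of $y$, so that $\sum_yq_y\le1$. The table $\mathcal P$ contains each $(y,j)\in\mathcal Y'\times[N]$ independently with probability $1-e^{-q_y}\le q_y$.

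### C. Rounding the table

We now find a deterministic table with $\Phi_n\le b+1$ that has at most $m(j)$ entries in slots $1,\ldots,j$, for every $j$.

*The case $m=m_1$.* Let $r_i:=6(2^i-1)$. Block 0 consists of the slots $j\le\ell$. Block $i\ge1$ consists of the slots with $2^{r_{i-1}}\ell<j\le2^{r_i}\ell$. Apply Lemma 4(i) to the finitely many blocks of $\mathcal P$ in turn. The classes are the slots of the block, and $\mathcal W$ is the current table outside the block.

This does not increase $\Phi_n$, and block $i$ has an excess of at most $\frac92\ell2^i$. If $j$ is in block $i$, the first $j$ slots contain at most $j+\frac92\ell(2^{i+1}-1)$ entries. For $i=0$ this is at most $m_1(j)$. For $i\ge1$ it equals $j+\ell(3r_{i-1}+27/2)$, which is at most $m_1(j)$ because $r_{i-1}<\log(j/\ell)$.

*The case $m=m_2$.* Here we round from late slots to early slots, so that each step halves the excess inherited from the previous steps. Let $N_1<N_2<\cdots$ be the positive integers for which $N_i+\Delta+1$ is a power of two, and let $N_0=0$. Then $N_{i+1}\ge2N_i$, and $m_2(j)=N_i+\Delta$ for $N_{i-1}<j\le N_i$. Choose $I$ with $N_I\ge N$.

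Make $N_I$ copies of each $y\in\mathcal Y'$. Independently, include each copy with probability $q_y$ and give it a uniform slot in $[N_I]$. For any function $\tau:\mathcal Y'\to\{0,1,\ldots,\infty\}$, the probability that this table has no entry $(y,j)$ with $j\le\tau(y)$ is
$$
\prod_y\Big(1-\frac{q_y\min\{\tau(y),N_I\}}{N_I}\Big)^{N_I}\le\exp\Big(-\sum_yq_y\min\{\tau(y),N\}\Big).
$$
The right side is the corresponding probability for $\mathcal P$. Every event $\{L_\lambda(x,\mathcal C)\ge t\}$ has this form, with $\tau(y)=\sup\{j':L_\lambda(x,y,j')<t\}$ and $\sup\emptyset=0$. Hence the new table also has $\Phi_n\le b+1$.

By Lemma 4(ii), we can fix the set $S_I$ of included copies, with $|S_I|\le N_I+\Delta/2$. Their slots remain random.

Suppose that $i\ge1$, that $|S_{i+1}|\le N_{i+1}+\Delta$, and that the copies in $S_{i+1}$ have independent uniform slots in $[N_{i+1}]$. For each such copy, independently draw an early entry with a uniform slot in $[N_i]$, and a late entry with a uniform slot in $(N_i,N_{i+1}]$. Put all the late entries in $\mathcal W$, together with the entries of the copies in $S_I\setminus S_{i+1}$. Include each early entry independently with probability $N_i/N_{i+1}$.

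An early entry makes the late entry of the same copy redundant, so this does not change $C_n$. By Lemma 4(ii), we can fix the set $S_i\subseteq S_{i+1}$ of early copies without increasing $\Phi_n$, with
$$
|S_i|\le\frac{N_i}{N_{i+1}}(N_{i+1}+\Delta)+\frac\Delta2\le N_i+\Delta.
$$
Delete the redundant late entries, and continue down to $i=1$.

With $S_0=\emptyset$, each copy in $S_i\setminus S_{i-1}$ now has its slot in $(N_{i-1},N_i]$. Move it to slot $N_{i-1}+1$. This gives the required deterministic table.

### D. The decoder

List the entries of the rounded table in order of their slots, and let $g_n(k)$ be the $k$-th symbol. Extend $g_n$ arbitrarily to $\mathbb N$. The $k$-th entry has a slot of at least $j_k:=\min\{j:m(j)\ge k\}$. Hence the table $\{(g_n(k),j_k)\}_k$ has $\Phi_n\le b+1$.

By a diagonal argument, there is a subsequence along which, for every $k$, either $g_n(k)$ converges or $\sigma(g_n(k))\to\infty$. Let $g(k)$ be the limit in the first case, and arbitrary in the second.

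For $n\ge n_0$, the table of $g_n$ has $C_{n_0}\le C_n\le b+1+\|\lambda\|^2/n$. Let $n\to\infty$ using the continuity property, and then let $n_0\to\infty$ using monotone convergence. We obtain
$$
\mathbb E\Big[\inf_{(k,j):\,k\le m(j)}L_\lambda(X,g(k),j)\Big]\le b+1\qquad\text{for all }\lambda\in\mathbb R^\ell.\tag{11}
$$

### E. The encoder

Consider the kernels from $\mathcal X$ to $\{(k,j):k\le m(j)\}$ with $\mathbb E\phi_0<\infty$, where functions are now evaluated at $(X,g(K),\tilde J)$. Their pairs $(\mathbb E\phi,\mathbb E\phi_0)$ form a convex set $\mathcal V\subseteq\mathbb R^\ell\times[0,\infty)$.

The infimum in (11) is attained by (10). The kernel that chooses the first minimizer has $\mathbb E\phi_0<\infty$, since $\phi_0=2L_\lambda-L_{2\lambda}$ and $L_{2\lambda}$ is bounded below. Thus, for every $\lambda$, some $(v,v_0)\in\mathcal V$ satisfies
$$
v_0+\langle\lambda,v\rangle\le b+1.\tag{12}
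$$

We claim that $\mathcal V$ meets $\{\|v\|<\delta,\ v_0<b+2\}$ for every $\delta>0$. Otherwise, separation gives $(\mu,\mu_0)\ne0$ with $\mu_0\ge0$ and
$$
\langle\mu,v\rangle+\mu_0v_0\ge\delta\|\mu\|+\mu_0(b+2)\qquad\text{on }\mathcal V.
$$
If $\mu_0>0$, this contradicts (12) at $\lambda=\mu/\mu_0$. If $\mu_0=0$, it contradicts (12) at a large positive multiple of $\mu$.

We therefore have kernels $p^{(i)}(k,j|x)$ with $\mathbb E\phi\to0$ and $\mathbb E\phi_0\le b+2$. Pass to a subsequence along which each $p^{(i)}(k,j|\cdot)$ converges weakly in $L^2(P_X)$ to some $p(k,j|\cdot)$. These limits are nonnegative, and their sum is at most one almost everywhere.

The set $\{\rho\le M\}$ involves finitely many pairs $(k,j)$, and $\phi$ and $\phi_0$ are bounded on it. The integrals of $1$, $\phi$ and $\phi_0$ over this set therefore converge. In particular, $p$ also has $\mathbb E\phi_0\le b+2$. For $p$ and for every $p^{(i)}$, the integral of $1+\|\phi\|$ over $\{\rho>M\}$ is then at most $(b+2)/\omega(M)$.

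Letting $M\to\infty$ shows that $p$ has total mass one, and is hence a kernel, and that $\mathbb E\phi=0$. This proves Proposition 5, and completes the proof of Theorem 1. ∎

## V. Lower Bounds

We first show that the additive term must grow at least linearly in $\ell$.

**Proposition 6.** *Suppose that a nondecreasing $h:\mathbb N\to\mathbb N$ makes (3) achievable for all finite alphabets and all bounded nondecreasing costs $\psi_1,\ldots,\psi_\ell$. Then $h(j)\ge j+\ell-1$ for all $j$. If this is required only for costs of the type in part (c), and $h(j)=j+c$ for a constant $c$, then $c\ge\ell-1$.*

*Proof:* Let $X=Y$ be uniform on $[M]$, and let $Q_Y$ be uniform. Partition $[M]$ into singletons $A_1,\ldots,A_{\ell-1}$ and the remainder $A_\ell$. Take $\psi_i(x,y,k)=-\mathbf 1\{x=y\in A_i,\ k\le h(j)\}$.

By (3), the symbols $g(1),\ldots,g(h(j))$ include at least $|A_i|(1-e^{-j/M})$ elements of $A_i$. They therefore include every singleton and, for large $M$, at least $j$ elements of $A_\ell$. For the second claim, choose $j$ so that $h(j)+1$ is a power of two. ∎

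Thus the additive term in (b) is optimal within a factor $O(\log(2+j/\ell))$, and the one in (c) within a factor $O(\ell)$. We do not know whether $h(j)=j+O(\ell)$ is achievable. The law of $J$, however, cannot be improved.

**Proposition 7.** *Let $\pi(r,k)\le(1+1/r)^{-k}$ for all $r>0$ and $k\in\mathbb N$. Suppose that Theorem 1(a) with $\ell=1$ holds for all finite alphabets when $J$ has the conditional tail $\mathbb P(J>k\,|\,X,Y)=\pi(f(X,Y),k)$. Then $\pi(r,k)\ge e^{-k/r}$ for all $r$ and $k$.*

In other words, (2) is the smallest valid law that depends only on the density ratio and is at least as good as the law in (1).

*Proof:* We use a source consisting of random subsets, as does the converse in [7]. Fix $r$ and $k$. Take small positive rationals $\alpha,\alpha'$, and let $r':=(1-r\alpha)/\alpha'$ and $k':=\lceil kr'/r\rceil\ge k$.

Let $Q_Y$ be uniform on $[M]$. Let $X=(A,A')$ be a uniformly random pair of disjoint subsets of sizes $\alpha M$ and $\alpha'M$, and let $f(X,\cdot)=r\mathbf 1_A+r'\mathbf 1_{A'}$. Set $\psi(X,y,j)=0$ if $y\in A$ and $j\le k$, or if $y\in A'$ and $j\le k'$. Set $\psi=1$ otherwise.

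Any scheme pays 1 if $g(1),\ldots,g(k)$ avoid $A\cup A'$ and $g(k+1),\ldots,g(k')$ avoid $A'$. Repeated codewords only make this event more likely. Letting $M\to\infty$, we get
$$
(1-\alpha-\alpha')^k(1-\alpha')^{k'-k}\le r\alpha\,\pi(r,k)+(1-r\alpha)(1+1/r')^{-k'}.
$$
Letting $\alpha'\to0$ gives
$$
\big((1-\alpha)e^\alpha\big)^ke^{-k/r}\le r\alpha\,\pi(r,k)+(1-r\alpha)e^{-k/r}.
$$
The left side is $e^{-k/r}-O(\alpha^2)$. Subtract $e^{-k/r}$, divide by $r\alpha$, and let $\alpha\to0$. ∎

## VI. Expected Length and Pointwise Redundancy

In this section, assume $I(X;Y)<\infty$ and take $Q_Y=P_Y$. Let $d\ge0$ be a distortion function with $\mathbb E[d(X,Y)]<\infty$, and let
$$
\beta:=\mathbb E\big[2^{-\iota_{X;Y}(X;Y)/2}\big]\in(0,1].
$$
This is the Bhattacharyya coefficient between $P_{X,Y}$ and $P_X\times P_Y$. For i.i.d. copies of a dependent pair, it decays exponentially in the blocklength. Since $\ln(1+u)\le\sqrt u$, the function in Theorem 1(b) satisfies
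$$
h(J)\le T+15\ell+3\ell\log(1+T/\ell)\le\big(\sqrt T+4\sqrt\ell\big)^2.\tag{13}
$$

**Corollary 8** (Expected length). *Under these assumptions, there is a scheme with $\mathbb E[d(X,\tilde Y)]\le\mathbb E[d(X,Y)]$ and*
$$
\mathbb E[\log K]\le I(X;Y)+\min\{1.67,\ 2\log(1+11\beta)-0.83\}.
$$

The corresponding bound in [3] is $I(X;Y)+2$. Since additional constraints are now cheap, we can also control the whole distribution of the pointwise redundancy with one scheme.

**Corollary 9** (Pointwise redundancy). *Under the same assumptions, let $\eta:\mathcal X\times\mathcal Y\to\mathbb R$ satisfy $\eta(X,Y)=\iota_{X;Y}(X;Y)$ almost surely. There is a scheme with $\mathbb E[d(X,\tilde Y)]\le\mathbb E[d(X,Y)]$ such that, for every $\gamma\in\mathbb R$,*
$$
\mathbb P\big(\log K-\eta(X,\tilde Y)\ge\gamma\big)\le\exp(-2^\gamma)+6\beta^{2/3}.
$$

When $P_{Y|X}$ attains the rate-distortion function and the regularity conditions of [3, Corollary 5] hold, this applies to the pointwise source-distortion-wise redundancy introduced there. The bound in [3] is $2^{-\gamma+2}$. For small $\beta$, the new bound is nontrivial even at negative $\gamma$, and decays doubly exponentially until it reaches the level $6\beta^{2/3}$. The bound in [3] remains better for very large $\gamma$.

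*Proof of Corollaries 8 and 9:* For Corollary 8, use the costs $d$ and $\log k$. Let $V:=1/f(X,Y)$, so that $\mathbb E V\le1$. Part (a) and Jensen's inequality give
$$
\mathbb E[\log K]\le1+I(X;Y)+\mathbb E\Big[\log\frac V{1-e^{-V}}\Big]\le1+I(X;Y)-\log(1-e^{-1}),
$$
because $v\mapsto-\log\int_0^1e^{-tv}\,\mathrm dt$ is increasing and concave. This is at most $I(X;Y)+1.67$.

Alternatively, part (b) and (13) give
$$
\mathbb E[\log K]\le\mathbb E[\log T]+2\log\big(1+4\sqrt2\,\mathbb E[T^{-1/2}]\big).
$$
Here $\mathbb E[\log T]=I(X;Y)+\mathbb E[\log Z]\le I(X;Y)-0.83$ and $\mathbb E[T^{-1/2}]=\sqrt\pi\beta$. The second bound follows from $4\sqrt{2\pi}<11$.

For Corollary 9, let $\ell:=\lceil\beta^{-2/3}\rceil\le2\beta^{-2/3}$. Define $\gamma_i$ by $\exp(-2^{\gamma_i})=i/\ell$ for $1\le i<\ell$. Apply part (b) to $d$ and the costs $\mathbf 1\{\log k-\eta(x,y)\ge\gamma_i\}$. The density of $\sqrt Z$ is at most $\sqrt{2/e}$, so (13) gives
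$$
\mathbb P\big(\log K-\eta(X,\tilde Y)\ge\gamma_i\big)\le\mathbb P\big(\sqrt Z+4\sqrt{\ell V}\ge2^{\gamma_i/2}\big)\le\frac i\ell+4\sqrt{\frac{2\ell}e}\,\beta\le\frac i\ell+5\beta^{2/3}.
$$
Given $\gamma$, take $i=\lceil\ell\exp(-2^\gamma)\rceil$, so that $i/\ell\le\exp(-2^\gamma)+\beta^{2/3}$. If $i<\ell$, then $\gamma_i\le\gamma$ and the claim follows. If $i=\ell$, the claimed bound is at least one. ∎

## VII. Lossy Gray-Wyner System

In the one-shot lossy Gray-Wyner system, the encoder maps $X=(X_1,X_2)$ to $K_0,K_1,K_2\in\mathbb N$. For $a=1,2$, decoder $a$ computes $\tilde Y_a$ from $(K_0,K_a)$. The bound in [3, Theorem 9] multiplies the common index by $\ell$. Theorem 1 makes this penalty additive as well.

**Theorem 10.** *Let $(X,U,Y_1,Y_2)\sim P_XP_{U|X}P_{Y_1|X_1,U}P_{Y_2|X_2,U}$, and assume that the information densities $\iota_0:=\iota_{U;X}(U;X)$ and $\iota_a:=\iota_{Y_a;X_a|U}(Y_a;X_a|U)$, $a=1,2$, exist. Given $(X,U,Y_1,Y_2)$, let $J_a\sim\mathrm{Geom}(1-\exp(-2^{-\iota_a}))$, $a=0,1,2$, be independent.*

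*Let $\psi_1,\ldots,\psi_\ell$ be real functions of $(x,y_1,y_2,k_0,k_1,k_2)$ that are nondecreasing in $k_0$. Let $h$ be as in Theorem 1, with the restriction in (c) applied to $k_0$. If the random variables on the right below are integrable, there is a scheme with*
$$
\mathbb E[\psi_i(X,\tilde Y_1,\tilde Y_2,K_0,K_1,K_2)]\le\mathbb E[\psi_i(X,Y_1,Y_2,h(J_0),J_1,J_2)],\qquad i=1,\ldots,\ell.
$$

*Proof:* Given $(X,U)$, draw independent i.i.d. sequences $\mathbf Y_1,\mathbf Y_2$ from $P_{Y_1|U}$ and $P_{Y_2|U}$, and let $W:=(U,\mathbf Y_1,\mathbf Y_2)$. Select an index $K_a$ in $\mathbf Y_a$ by Lemma 3, with target $P_{Y_a|X_a,U}$, independently for $a=1,2$. Take $K_a=1$ wherever the rule is undefined. Given $(X,U)$, the two selected symbols and their indices have the joint law of $(Y_1,Y_2,J_1,J_2)$.

Let $\Omega$ be the independent randomness used by these rules. The selected symbols and indices are functions of $(X,\Omega,W)$. Each $\psi_i$ therefore defines a cost for the source $(X,\Omega)$, the reconstruction $W$ and the index $k_0$. The density of $P_{W|X,\Omega}$ with respect to $P_W$ is $2^{\iota_0}$.

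Apply Theorem 1 to these costs. Both decoders obtain the two private codebooks from $g(K_0)$, and decoder $a$ outputs the $K_a$-th symbol of its codebook. ∎
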